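# Consistency of Hash-Based Transfer Entropy Estimation without VC Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg et al. (2022) regularize an estimator of transfer entropy by resampling data within the bins of a locality sensitive hash (LSH). Their main theorem says that this leaves expected log likelihoods asymptotically unchanged. Since the bins are learned from the data, their proof invokes the histogram theorem of Lugosi and Nobel, and through it Vapnik–Chervonenkis (VC) theory. We give a short proof that uses neither. We cover unions of learned bins by cubes of a grid fixed in advance, after which Hoeffding's inequality suffices. A second short argument treats hash functions that are linear in an arbitrary fixed feature map. We also make explicit two conditions on which the original proof relies, and show that the theorem is false without either of them.

## 1 INTRODUCTION

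*Transfer entropy* (TE) measures how much the past of one time series helps in forecasting another (Schreiber, 2000), and is widely used in neuroscience and finance. Garg et al. (2022) estimate it from the log likelihoods of two trained forecasters. To limit overfitting, they perturb each sample within its *hashcode bin*. Their Theorem 1 justifies this by showing that expectations under the histogram on the bins converge to expectations under the data distribution.

The difficulty is that the same samples both choose the bins and fill them. A concentration inequality for a fixed set therefore does not apply to a bin. The existing proof counts the ways in which hyperplanes can split a sample, and passes this count to a general theorem built on the VC inequality.

In this paper, we use the locality of the hash functions instead. The hypotheses allow only logarithmically many hyperplanes, so the cubes of a fine grid that they cut have negligible total volume. Every union of bins is thus close to a union of cubes, however the hyperplanes were learned, and the cubes do not depend on the data.

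Sec. 2 reviews earlier work. Sec. 3 states the theorem, and Sec. 4 examines its hypotheses. The complete proof is in Appendix A.

## 2 BACKGROUND & RELATED WORKS

Let $y_t$ be the present value of a series $Y$, and let $\boldsymbol y_{t-1},\boldsymbol x_{t-1}$ be the pasts of $Y$ and of a second series $X$. For a data distribution $p$ and a conditional model $q$, put

$$\mathcal T^{q}_{X\to Y}=\mathbb E_p\log\frac{q(y_t\mid \boldsymbol y_{t-1},\boldsymbol x_{t-1})}{q(y_t\mid \boldsymbol y_{t-1})}. \tag{1}$$

This equals TE when $q$ gives the true conditionals. We write $\mathcal T^{q,g}_{X\to Y}$ for the same expectation under a perturbed distribution $g$.

### 2.1 RELATED WORKS: DATA-DRIVEN HISTOGRAMS

Zhao et al. (1990) prove consistency of histograms with data-dependent rectangular bins. Lugosi and Nobel (1996) allow general bins by applying the inequality of Vapnik and Chervonenkis (1971) to unions of bins. Recent work still takes this route (Angelim and Leite, 2026).

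The proof of Garg et al. (2022) is the only earlier proof of their theorem that we know. Once its citations are unfolded, it has five parts:

1. The count of linearly separable dichotomies (Cover, 1965).
2. The VC inequality, proved with a ghost sample, symmetrization and Hoeffding's inequality.
3. The extension of that inequality to families of partitions.
4. An approximation argument giving $L_1$ convergence.
5. The Cauchy–Schwarz inequality.

We replace the first three by one union bound, and reduce the fourth to a few lines.

The devices we use are not new, and our contribution is the proof assembled from them. Approximating sets by the cells of a fixed partition is the classical bracketing approach to uniform laws of large numbers (Ranga Rao, 1962; Billingsley and Topsøe, 1967; Adams and Nobel, 2010). For feature maps, we combine the union bound for sample compression (Littlestone and Warmuth, 1986) with a polytope construction found in Braverman et al. (2019, Sec. 4.1), who build on Clarkson (1988). Working with the positive part of a difference of densities goes back to Scheffé (1947), and approximating $p$ by a continuous function is standard for histograms. We keep the final Cauchy–Schwarz step of Garg et al. (2022).

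## 3 HASH-BASED ESTIMATOR

### 3.1 HISTOGRAMS VIA LSH

Let the input space $S\subset\mathbb R^t$ be a bounded Borel set, and let $\lambda$ denote volume. As in the histogram theorem that Garg et al. invoke, the samples $\boldsymbol y^{(1)},\boldsymbol y^{(2)},\dots$ are i.i.d. with a fixed density $p$ on $S$. Write $P$ for their law and $P_n$ for the empirical measure of the first $n$ samples. Integrals and norms are over $S$ unless indicated.

Each of the $H=H(n)$ hash functions splits the input space, or a transformed input space, by a hyperplane:

$$h_l(\boldsymbol y)=\mathbb I\{w_l\cdot\Phi(\boldsymbol y)>0\},\qquad l=1,\dots,H. \tag{2}$$

For hyperplanes in the input space, $\Phi(\boldsymbol y)=(\boldsymbol y,1)$. In general, $\Phi:S\to\mathbb R^d$ is any fixed Borel map. The weights $w_l$ may depend arbitrarily on $n$, the samples and further randomness.

A *bin* consists of the points of $S$ with a given hashcode $(h_1,\dots,h_H)$. The histogram $g=g_{n,H}$ equals $P_n(A)/\lambda(A)$ on each bin $A$ of positive volume, and is zero elsewhere. We write $\mathbb E_g\varphi=\int\varphi g$. Like the original theorem, ours concerns this histogram, rather than the convex-combination sampler used in the experiments of Garg et al.

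We say that *the bins shrink* if, for every $\gamma>0$, the union of the bins of diameter greater than $\gamma$ has $P$-measure tending to zero almost surely.

### 3.2 THEORETICAL ANALYSIS

**Theorem 1.** *Suppose that $2^H/n\to0$, that $tH\log n/n\to0$, and that the bins shrink. Let $f:S\to(0,\infty)$ be measurable, with $\mathbb E_p\log^2 f<\infty$ and, almost surely, $\limsup_n\mathbb E_g\log^2 f<\infty$. Then, almost surely, $\|p-g\|_1\to0$ and*

$$\big|\mathbb E_p[-\log f]-\mathbb E_g[-\log f]\big|\to0. \tag{3}$$

This is Theorem 1 of Garg et al. (2022), with two conditions from its proof written into the statement. That proof asserts that the bins shrink because $H$ grows, and it treats the second moment under $g$ as bounded in $n$. Neither follows from the printed hypotheses, and Sec. 4 shows that (3) can fail if either is omitted. We assume no smoothness or boundedness of $p$, $f$ or $\Phi$.

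Applying the theorem to the joint vector $(y_t,\boldsymbol y_{t-1},\boldsymbol x_{t-1})$ gives the consequence for TE.

**Corollary 1.** *Let $q>0$, and let the conditions of Thm. 1 hold with $f$ equal to the ratio in (1). Then $|\mathcal T^q_{X\to Y}-\mathcal T^{q,g}_{X\to Y}|\to0$ almost surely.*

**Remark:** The convergence $\|p-g\|_1\to0$ does not involve $f$. The same proof therefore allows $f$, and hence $q$, to be fitted in-sample, provided both second moments stay bounded. The grid argument also tolerates long ranged dependence between samples, as shown at the end of Sec. A.1.

## 4 EVALUATION OF THE HYPOTHESES

Throughout this section, $H=2\lceil\frac14\log_2 n\rceil$. Thus $H\to\infty$ and both growth conditions hold.

**Shrinkage cannot be omitted.** Take $S=[0,1]$, $p(y)=2y$ and $f(y)=e^y$, with thresholds at $l/(2H)$ for $l=1,\dots,H$. Then $(\frac12,1]$ is always a bin, and all other bins have length $1/(2H)$. Now $\mathbb E_g\log f$ is the average over the samples of the midpoints of their bins. Almost surely, it tends to

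$$\int_0^{1/2}2y^2\,dy+\frac34\cdot\frac34=\frac{31}{48},$$

whereas $\mathbb E_p\log f=\frac23$.

**Finite moments for each $n$ are not enough.** Take $S=[-1,1]$. Let $p(y)=\frac14y^{-3/4}$ for $y>0$ and $\log f(y)=|y|^{-1/4}$ for $y<0$, both being zero elsewhere. Use $H+1$ bins of equal length. The bins shrink and every second moment is finite. The middle bin is $A=(-a,a]$ with $a=1/(H+1)$, and $P(A)=a^{1/4}$. Hence

$$\mathbb E_g\log f=\frac{P_n(A)}{2a}\cdot\frac43a^{3/4}=\frac23\,\frac{P_n(A)}{P(A)}.$$

Since $P(A)$ is of order $(\log n)^{-1/4}$, Hoeffding's inequality and Borel–Cantelli show that this tends to $\frac23$ almost surely. However, $\mathbb E_p\log f=0$.

**Random hyperplanes give shrinking bins.** Let $\Phi(\boldsymbol y)=(\boldsymbol y,1)$, and use the first $H$ terms of an i.i.d. standard Gaussian sequence $w_1,w_2,\dots$. This sequence is almost surely dense. The open sets

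$$\{(\boldsymbol x,\boldsymbol y):w_l\cdot(\boldsymbol x,1)>0>w_l\cdot(\boldsymbol y,1)\}$$

then cover the compact set of pairs in $\bar S\times\bar S$ at distance at least $\gamma$. Finitely many of them suffice, so eventually no bin has diameter greater than $\gamma$.

## 5 CONCLUSIONS

Consistency of hashcode perturbations can be proved without growth functions, symmetrization or a general histogram theorem. For hyperplanes in the input space, it comes down to the fact that a few thin slabs have small volume. What must still be checked for a particular learned hash is that its bins shrink and that the second moments stay bounded.

## A THEORETICAL PROOFS

### A.1 CONSISTENCY VIA A FIXED GRID

Besides basic measure theory, this section uses only the inequality of Hoeffding (1963): a sum of at most $n$ independent $[0,1]$-valued variables exceeds its mean by more than $n\epsilon$ with probability at most $e^{-2n\epsilon^2}$.

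**Theorem 1 (restated).** *Suppose that $2^H/n\to0$, $tH\log n/n\to0$, the bins shrink, and $\mathbb E_p\log^2f+\limsup_n\mathbb E_g\log^2f<\infty$ almost surely. Then $\|p-g\|_1\to0$ and (3) hold almost surely.*

*Proof.* Define

$$\Delta_n=\max_U\,\big(P_n(U)-P(U)\big),$$

where $U$ ranges over unions of bins. These sets are closed under complements in $S$, so $|P_n(U)-P(U)|\le\Delta_n$ for each of them.

**Step 1: $\Delta_n\to0$ almost surely.** Here we treat hyperplanes in the input space. Sec. A.2 proves this step for general $\Phi$.

Tile $\mathbb R^t$ by half-open cubes of side $\delta=n^{-1/(2t)}$. Only $N=O(\sqrt n)$ of them meet $S$, and these have $2^N$ unions $V$, none depending on the data. For every $\epsilon>0$,

$$\Pr\Big(\max_V\big(P_n(V)-P(V)\big)>\epsilon\Big)\le 2^Ne^{-2n\epsilon^2}.$$

This is summable in $n$, so the maximum tends to zero almost surely by Borel–Cantelli.

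Given a union of bins $U$, let $V$ be the union of the cubes that meet $U$. Since $U\subseteq V$,

$$P_n(U)-P(U)\le\big(P_n(V)-P(V)\big)+P(V\setminus U). \tag{4}$$

A point of $S\cap(V\setminus U)$ shares a cube with a point that has a different hashcode. It therefore lies within $\delta\sqrt t$ of one of the $H$ hyperplanes. If $S$ lies in a ball of radius $R$, such points have total volume at most

$$H\cdot2\delta\sqrt t\,(2R)^{t-1}.$$

This tends to zero, because eventually $H\le\log_2n$. As $p$ is integrable, $P(V\setminus U)\to0$ uniformly over $U$ and over the hyperplanes. Now (4) gives $\Delta_n\to0$.

**Step 2: $\|p-g\|_1\to0$ almost surely.** Fix $\epsilon>0$ and a continuous, compactly supported function $c$ on $\mathbb R^t$ with $\|p-c\|_1\le\epsilon$. Choose $\gamma>0$ so that $c$ varies by at most $\epsilon/\lambda(S)$ on sets of diameter at most $\gamma$. Let $W$ be the union of the bins of diameter greater than $\gamma$. Put $s=0$ on $W$, and $s=\inf_Ac$ on every other bin $A$. Then

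$$\|p-s\|_1\le2\epsilon+P(W).$$

Both $s$ and $g$ are constant on bins. Let $U$ be the union of the bins of positive volume on which $s>g$. Since $\int_Ug=P_n(U)$,

$$\begin{aligned}
\int(p-g)_+&\le\int(p-s)_++\int_U(s-g)\\
&=\int(p-s)_++\int_U(s-p)+P(U)-P_n(U)\\
&\le\|p-s\|_1+\Delta_n .
\end{aligned}$$

Also $\|p-g\|_1\le2\int(p-g)_+$, because $\int g\le1=\int p$. Therefore

$$\|p-g\|_1\le4\epsilon+2P(W)+2\Delta_n. \tag{5}$$

The last two terms tend to zero almost surely, by shrinkage and Step 1. Letting $\epsilon\to0$ along a sequence proves the claim.

**Step 3: expectations.** By Cauchy–Schwarz and $|p-g|\le p+g$,

$$\Big|\int(p-g)\log f\Big|^2\le\big(\mathbb E_p\log^2f+\mathbb E_g\log^2f\big)\,\|p-g\|_1\to0. \qquad\square$$

**Remark:** Independence was used only for the cubes. Suppose instead that the samples have common density $p$ and that $\sup_B\operatorname{Var}P_n(B)=O(n^{-\beta})$ over cubes $B$, for some $\beta>0$. Take $\delta=n^{-\beta/(4t)}$. Then $H\delta\to0$ still holds, and summing over the $O(n^{\beta/4})$ cubes that meet $S$ gives

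$$\mathbb E\max_V|P_n(V)-P(V)|\le\sum_B\sqrt{\operatorname{Var}P_n(B)}=O(n^{-\beta/4}).$$

By (4), (5) and Step 3, the conclusions of Thm. 1 then hold in probability for hyperplanes in the input space.

### A.2 HYPERPLANES IN A TRANSFORMED INPUT SPACE

Steps 2 and 3 do not involve $\Phi$, so only Step 1 remains. An arbitrary $\Phi$ need not respect distances, and we replace unions of cubes by sets that are described by a few samples.

We use two textbook facts about a bounded polyhedron in $\mathbb R^d$ (Schrijver, 1986). Each of its points is a convex combination of at most $d+1$ vertices (Carathéodory's theorem). Each vertex is the unique solution of some $d$ of the defining inequalities, taken as equations.

*Proof of Step 1 for general $\Phi$.* Rescale each $w_l$ into $[-1,1]^d$. It then belongs to the polyhedron of all $v\in[-1,1]^d$ such that, for every $i\le n$,

$$v\cdot\Phi(\boldsymbol y^{(i)})\ge0\ \text{ if }h_l(\boldsymbol y^{(i)})=1,\qquad v\cdot\Phi(\boldsymbol y^{(i)})\le0\ \text{ if }h_l(\boldsymbol y^{(i)})=0.$$

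Write $w_l$ as a convex combination, with positive weights, of vertices $v_{l0},\dots,v_{ld}$, allowing repeats. Each vertex is specified by naming $d$ of the $n+2d$ equations $v\cdot\Phi(\boldsymbol y^{(i)})=0$ and $v_k=\pm1$. Altogether this takes $r=Hd(d+1)$ names.

Call $\boldsymbol y\in S$ *decided* if, for each $l$, the numbers $v_{lj}\cdot\Phi(\boldsymbol y)$, $0\le j\le d$, are all nonnegative or all nonpositive. Every sample is decided. At a decided point the hashcode can be read from the vertices, since $h_l(\boldsymbol y)=1$ exactly when one of these numbers is positive.

Given a union of bins $U$, let $V$ be its set of decided points. Then $V\subseteq U$ and both contain the same samples, so

$$P_n(U)-P(U)\le P_n(V)-P(V). \tag{6}$$

The set $V$ has a *description* consisting of the $r$ names and the set of hashcodes of $U$. To recover $V$, solve for the vertices and keep the decided points with a listed hashcode. By the two growth conditions, the number of descriptions is at most

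$$2^{2^H}(n+2d)^r=e^{o(n)}.$$

Now fix a description in advance and recover a set $V$ by this rule, taking $V=\emptyset$ if one of the linear systems is singular. This set depends on at most $r$ samples, whose indices are fixed. Condition on those samples and apply Hoeffding's inequality to the others:

$$\Pr\big(P_n(V)-P(V)>\epsilon+r/n\big)\le e^{-2n\epsilon^2}.$$

By (6) and a union bound over descriptions, $\Delta_n\le\epsilon+r/n$ outside an event of probability at most $e^{o(n)-2n\epsilon^2}$. These probabilities are summable and $r/n\to0$. Hence $\Delta_n\to0$ almost surely. $\square$
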